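\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks[2]

\title{A Frequency Domain Characterisation of Exponential Stability for First Order Port-Hamiltonian Systems with Monotone Boundary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\z}{\zeta}
\newcommand{\eps}{\varepsilon}
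\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\sp}[2]{\left( {#1} \mid {#2} \right)}
\newcommand{\norm}[1]{\left\Vert{#1}\right\Vert}
\newcommand{\abs}[1]{\left|{#1}\right|}
\newcommand{\rms}[1]{[\![{#1}]\!]}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mean}{\operatorname{mean}}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}
\maketitle

\begin{abstract}
Linear port-Hamiltonian systems on an interval are closed by an m-monotone boundary feedback, either static or given by a dynamic controller of at most linear growth. For first order systems with Lipschitz density and regularly diagonalisable principal part, global exponential stability is shown to be equivalent to three explicit inequalities. They exclude sinusoids, equilibria and short pulses, respectively. For odd feedback the first one, which is the describing function test, is by itself necessary and sufficient. In general neither the pulse condition nor the diagonalisability can be omitted. For any m-dissipative operator on a Hilbert space with equilibrium $0$, and so for systems of any order, a frequency response of growth $O(\omega^a)$ is shown to give the decay rate $t^{-1/(2a+1)}$ for data in the domain. This exponent is optimal in the class of m-dissipative operators.
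\end{abstract}

\section{Introduction}

A central question about port-Hamiltonian systems
\begin{equation}\label{eq:phs}
 \frac{\partial x}{\partial t}(t,\z)=\sum_{k=0}^N P_k\frac{\partial^k(\H x)}{\partial\z^k}(t,\z),\qquad t\ge0,\ \z\in(0,1),
\end{equation}
is which dissipative boundary conditions make the energy decay exponentially. For $N=1$, regular $\H$ and linear boundary conditions, damping at one end is sufficient \cite{VZLM}, and there is a necessary and sufficient condition in terms of a family of matrices indexed by the frequency \cite{TW}; see also \cite{KW}. This characterisation, like the results for $N=2$ in \cite{AJ}, rests on the Gearhart--Pr\"uss Theorem \cite{Pruss}.

Augner \cite{Augner} showed that every m-monotone boundary feedback, static or dynamic, leads to a nonlinear contraction semigroup; for static feedback and $N=1$ see also \cite{Trostorff}. He pointed out that the frequency domain method is then no longer available and replaced it by Lyapunov functionals. These give sufficient conditions in which the dissipation must dominate a fixed quadratic form of the boundary values. Later results on uniform stability, such as \cite{GLO,SZ,EJP}, use sector or strict passivity conditions of a similar kind. For non-uniform stability we refer to \cite{HP,PS,Marx}. The only necessary and sufficient conditions for nonlinear feedback that we know of are those of Chitour, Marx and Mazanti \cite{CMM} for a single string with constant coefficients.

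We show that the frequency domain method extends to monotone feedback, and we determine what has to be added to it. For $N=1$ the closed loop can be written as $v=\psi(z)$. Here $v$ and $z$ are the incoming and outgoing waves of a linear system with transfer function $G(\omega)$, and $\psi$ is nonexpansive. Let $\psi^\sharp$ be the describing function of $\psi$, and let $B$ be the operator by which the linear system transmits very short pulses. Suppose that $\psi(0)=0$, that $\H$ is Lipschitz, that $P_1\H$ is regularly diagonalisable, and that the controller, if there is one, grows at most linearly (Assumptions \ref{as:diag} and \ref{as:growth}). Our main result, Theorem \ref{thm:main}, says that the closed loop is globally exponentially stable \emph{if and only if}
\[
 \abs{w-\psi^\sharp(G(\omega)w)}\ge c\abs w,\qquad
 \abs{w-\psi(G(0)w)}\ge c\abs w,\qquad
 \abs{w-\psi(Bw)}\ge c\abs w
\]
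for some $c>0$ and all $\omega$ and $w$. No sector condition or smoothness is imposed, and the original feedback may be multi-valued and may couple all ports.

For odd $\psi$ the first inequality implies the other two. Thus the describing function method \cite{GV}, which for general feedback systems can give wrong answers \cite{LK}, is exact in this class. If the controller is finite dimensional and $\psi$ has linearisations at $0$ and at $\infty$, then exponential stability of these two linear systems is necessary and sufficient. In general the first two inequalities are equivalent to the nonlinear analogue of the Gearhart--Pr\"uss condition. The third one has no linear counterpart, and a single diode shows that it is needed.

Our second result says what the response to sinusoids alone implies. It holds for every m-dissipative operator $A$ on a Hilbert space with $0\in A(0)$, hence for \eqref{eq:phs} with any $N$ and any bounded coercive $\H$. We define a function $M(\omega)$ which for linear $A$ is comparable to $\norm{(i\omega-A)^{-1}}$. If $M(\omega)\le C(1+\omega)^a$, then orbits starting in the domain of $A$ decay at least like $t^{-1/(2a+1)}$ (Theorem \ref{thm:rate}). The linear rate is $t^{-1/a}$ \cite{BT}, but for nonlinear operators our exponent is optimal for every $a\ge0$. The rates in \cite{PS} concern a nonlinear damping term and start from estimates for a related linear system. A different resolvent criterion, aimed at degenerate equations, is proposed in \cite{CCM}. We do not characterise exponential stability for $N\ge2$.

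Both proofs use the same idea. A nonlinear equation cannot be filtered by a general Fourier multiplier. However, convex combinations of time translates of an almost lossless solution are again approximate solutions, and the weight $1+\cos\omega t$ is nonnegative. This isolates the frequencies $0$ and $\pm\omega$. The underlying convexity inequality is due to Zarantonello \cite{Zarantonello} and is familiar from nonlinear ergodic theory. Positive convolution weights are also combined with monotonicity in the sufficient criteria of Zames and Falb \cite{ZF}.

Section \ref{sec:background} introduces the frequency response, and Section \ref{sec:phs} brings first order systems into scattering form. Section \ref{sec:loop} contains the main estimate for the feedback loop. It is used in Section \ref{sec:main} to prove the characterisation, with the wave equation as an example. The general decay theorem follows in Section \ref{sec:rate}, and Section \ref{sec:optimal} shows that both theorems are sharp. Section \ref{sec:beam} applies the decay theorem to higher order systems and the Euler--Bernoulli beam.

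\section{Contraction Semigroups and their Frequency Response}\label{sec:background}

All Hilbert spaces are real. Complex spaces are regarded as real ones, and $X_\C$ denotes the complexification of $X$. We put $\hat f(\xi)=\int e^{-i\xi t}f(t)\,dt$. For a periodic function $f$ we write $\mean f$ for its mean over a period and $\rms f^2=\mean\norm f^2$. Trigonometric polynomials are always periodic. A \emph{sinusoid} of frequency $\omega\ge0$ is a function $\Re(e^{i\omega t}b)$ with $b\in X_\C$. For $\omega>0$ its mean square is $\norm b^2/2$.

Let $A$ be a possibly multi-valued m-dissipative operator on $X$ with $0\in A(0)$. We recall some facts from Chapter III of \cite{Brezis}. The operator $A$ generates a contraction semigroup $(S(t))_{t\ge0}$ on $\overline{D(A)}$, and $S(t)0=0$. Let $A^0$ be the minimal section and $\norm x_A=\norm x+\norm{A^0x}$. For $x_0\in D(A)$ the orbit $x=S(\cdot)x_0$ is Lipschitz, $\dot x=A^0x$ a.e., and $\norm{A^0x}$ is non-increasing. We call $S$ \emph{(globally) exponentially stable} if $\norm{S(t)x}\le Ce^{-\gamma t}\norm x$ on $\overline{D(A)}$ for some $C,\gamma>0$. Equivalently, $\norm{S(t_0)x}\le\frac12\norm x$ on $D(A)$ for some $t_0$.

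For $\eps>0$ and a trigonometric polynomial $h$ consider
\begin{equation}\label{eq:forced}
 \dot u\in A(u)+g,\qquad g=\eps(h-u).
\end{equation}
Weak solutions belonging to $h$ and $\tilde h$ satisfy
\[
 \norm{u(t)-\tilde u(t)}\le e^{-\eps(t-s)}\norm{u(s)-\tilde u(s)}+\eps\int_s^te^{-\eps(t-r)}\Vert h(r)-\tilde h(r)\Vert\,dr .
\]
Hence there is a unique weak solution $u=:J_\eps h$ with the same period as $h$. Comparison with its translates shows that $u$ is Lipschitz, so \eqref{eq:forced} holds a.e. Periodic responses of this kind are used for finite dimensional convergent systems in \cite{PWN}.

\begin{definition}[Frequency response]
A number $\eps>0$ is \emph{resonant} at $\omega\ge0$ if there is a sinusoid $h$ of frequency $\omega$ with $\rms{J_\eps h}>\frac12\rms h$. We then call $J_\eps h$ a \emph{resonant solution}. With $\sup\emptyset=0$ we set
\[
 M(\omega)=\sup\{1/\eps:\ \eps\text{ is resonant at }\omega\}\in[0,\infty].
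\]
\end{definition}

\begin{remark}
Let $A$ be linear and $m=\inf_{\norm b=1}\norm{(i\omega-A)b}$. Then the infimum of $\norm{(\eps+i\omega-A)b}^2$ over unit vectors lies between $\eps^2+m^2$ and $(\eps+m)^2$. Therefore
\[
 \norm{(i\omega-A)^{-1}}\le M(\omega)\le\sqrt3\norm{(i\omega-A)^{-1}},
\]
where the value on the spectrum is $\infty$. So $\sup M<\infty$ is the condition of the Gearhart--Pr\"uss Theorem.
\end{remark}

\begin{lemma}\label{lem:basic}
Let $u=J_\eps h$ and $g=\eps(h-u)$.
\begin{enumerate}
\item $\rms u\le\rms h$ and $\rms g\le\eps\rms h$.
\item If $u$ is a resonant solution at $\omega$ and $u_1$ is its Fourier component of frequency $\omega$, then $\rms g\le2\eps\rms u$ and $\rms{u_1}\ge\frac12\rms u>0$.
\item If $S$ is exponentially stable, there is $\eps_0\in(0,1]$ such that $\rms{J_\eps h}\le\frac12\rms h$ for all $\eps\le\eps_0$ and all trigonometric polynomials $h$. In particular $\sup M<\infty$.
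\end{enumerate}
\end{lemma}
\textbf{Proof.}
Since $0\in A(0)$ we have $\sp{\dot u-g}{u}\le0$. Taking the mean gives $\rms u^2\le\mean\sp hu$, which implies the first two claims. If $\norm{S(t_0)x}\le\frac12\norm x$, then $\norm{u(s+t_0)}\le\frac12\norm{u(s)}+\int_0^{t_0}\norm{g(s+r)}dr$. Hence $\rms u\le2t_0\rms g\le2t_0\eps\rms h$.
\qed

\section{First Order Systems in Scattering Form}\label{sec:phs}

We use the setting of \cite{Augner}. The matrices $P_k\in\R^{d\times d}$ satisfy $P_k^\top=(-1)^{k+1}P_k$ for $k\ge1$ and $P_0+P_0^\top\le0$, and $P_N$ is invertible. The density $\H$ is symmetric, bounded and coercive. The space $X_b=L_2(0,1)^d$ carries the inner product $\sp{\cdot}{\H\cdot}_{L_2}$, and $\fA x=\sum_kP_k(\H x)^{(k)}$ on $D(\fA)=\{x:\H x\in H^N(0,1)^d\}$. The maps $\fB,\fC:D(\fA)\to\R^{Nd}$ together form linear coordinates for the boundary values of $\H x,\dots,(\H x)^{(N-1)}$, and $\sp{\fA x}{x}\le\sp{\fB x}{\fC x}$.

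A \emph{controller} is an m-dissipative map $\Sigma_c$ on $X_c\times\R^{Nd}$ with $0\in\Sigma_c(0)$, where $X_c$ is a Hilbert space. By the generation theorems of \cite{Augner}, the closed loop operator
\begin{equation}\label{eq:closed}
 A(x,x_c)=\{(\fA x,p):\ (p,\fB x)\in\Sigma_c(x_c,\fC x)\}
\end{equation}
is m-dissipative on $X=X_b\times X_c$. Static feedback $\fB x\in-\phi(\fC x)$ is the case $X_c=\{0\}$.

Until the end of Section \ref{sec:main} we let $N=1$.

\begin{assumption}[Regular diagonalisability]\label{as:diag}
The density $\H$ is Lipschitz, and $\H^{1/2}P_1\H^{1/2}=Q\Lambda Q^\top$ with $Q$ orthogonal and Lipschitz and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$. In the variable $y=\abs\Lambda^{1/2}Q^\top\H^{1/2}x$ the operator $\fA$ then becomes $y\mapsto\Lambda y'+\Gamma y$ with bounded $\Gamma$. For all $j,k$, either $\lambda_j\equiv\lambda_k$, or $\Gamma_{jk}=0$ a.e.\ on $\{\lambda_j=\lambda_k\}$.
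\end{assumption}

This holds if $\H$ is Lipschitz and the eigenvalues of $P_1\H$ have constant multiplicities on $[0,1]$. By Rellich's theorem it also holds if $\H$ is real analytic on $[0,1]$. It is preserved under direct sums, so it covers all networks of strings with Lipschitz coefficients.

Each $\lambda_j$ has a fixed sign. Define the incoming and outgoing boundary values $v_b,z_b\in\R^d$ by $(v_{b,j},z_{b,j})=(y_j(1),y_j(0))$ if $\lambda_j>0$, and by $(v_{b,j},z_{b,j})=(y_j(0),y_j(1))$ if $\lambda_j<0$. Integration by parts gives
\[
 2\sp{\fA x}{x}=\abs{v_b}^2-\abs{z_b}^2+2\sp{P_0\H x}{\H x}_{L_2}.
\]
To $x\in D(\fA)$ and $x_c,p\in X_c$ we associate the \emph{input} and the \emph{output}
\[
 v=\Big(v_b,\frac{x_c+p}{\sqrt2}\Big),\qquad z=\Big(z_b,\frac{x_c-p}{\sqrt2}\Big)
\]
in $U=\R^d\times X_c$. They satisfy
\begin{equation}\label{eq:passive}
 2\sp{(\fA x,p)}{(x,x_c)}\le\abs v^2-\abs z^2 .
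\end{equation}

\begin{lemma}
The operators \eqref{eq:closed} are exactly those of the form
\[
 A(x,x_c)=\{(\fA x,p):\ v=\psi(z)\},
\]
where $\psi:U\to U$ is nonexpansive and $\psi(0)=0$.
\end{lemma}
\textbf{Proof.}
Any boundary values are attained by functions of arbitrarily small norm. Hence $\abs{v_b}^2-\abs{z_b}^2\le2\sp{\fB x}{\fC x}$. By dissipativity of $\Sigma_c$, the pairs $(z,v)$ occurring in \eqref{eq:closed} therefore form the graph of a nonexpansive map. Kirszbraun's theorem extends this map to $U$. By \eqref{eq:passive} the extension defines a dissipative extension of $A$, which equals $A$ by maximality. Conversely, let $\psi$ be given and put $\fB x=(v_b+z_b)/\sqrt2$ and $\fC x=(v_b-z_b)/\sqrt2$. Then $v=\psi(z)$ defines a dissipative $\Sigma_c$, and $I-\Sigma_c$ is onto because $z$ is arbitrary.
\qed

\begin{assumption}[Linear growth]\label{as:growth}
There is $L$ such that $v=\psi(z)$ implies $\norm p\le L(\norm{x_c}+\abs{v_b}+\abs{z_b})$.
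\end{assumption}

This assumption is void for static feedback. It holds for every controller whose state equation has a globally Lipschitz right-hand side.

Next we collect the properties of the linear part. The multiplier in the first lemma is taken from \cite{Augner}.

\begin{lemma}
Let $x$ be a Lipschitz solution of $\dot x=\fA x+g$ with $g$ continuous. Put $R_T=\norm{x(0)}^2+\norm{x(T)}^2+\int_0^T\norm g^2dt$. Then, with constants independent of $T$,
\begin{align}
 \int_0^T\norm x^2dt&\lesssim\int_0^T\big(\abs{v_b}^2+\abs{z_b}^2\big)dt+R_T,\label{eq:obs}\\
 \int_0^T\big(\abs{v_b}^2+\abs{z_b}^2\big)dt&\lesssim\int_0^T\norm x^2dt+R_T.\label{eq:trace}
\end{align}
\end{lemma}
\textbf{Proof.}
For $\eta\in C^1[0,1]$, integration by parts gives
\[
 \frac d{dt}\int_0^1\eta\,x^\top P_1^{-1}x=\big[\eta\,x^\top\H x\big]_0^1-\int_0^1\eta'x^\top\H x+O\Big(\int_0^1\abs\eta\big(\abs x^2+\abs g^2\big)\Big).
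\]
Take $\eta=e^{k\z}$ with $k$ large for \eqref{eq:obs}, and $\eta=2\z-1$ for \eqref{eq:trace}.
\qed

For periodic solutions we use these estimates after dividing by $T$ and letting $T\to\infty$.

\begin{lemma}\label{lem:transfer}
For $\omega\in\R$, $v\in U_\C$ and $f\in X_\C$ the equation $i\omega(x,x_c)-(\fA x,p)=f$ has a unique solution with input $v$. Write its output as $z=G(\omega)v+\Psi(\omega)f$.
\begin{enumerate}
\item $G$ is norm continuous, $\norm{G(\omega)}\le1$ and $G(-\omega)=\overline{G(\omega)}$.
\item Uniformly in $\omega$ we have $\norm{(x,x_c)}\lesssim\abs v+\norm f$ and $\abs{\Psi(\omega)f}\lesssim\norm f$. Moreover $\int_\R\abs{\Psi(\omega)f}^2d\omega\le2\pi\norm f^2$.
\item Let $\tau_j=\int_0^1\abs{\lambda_j}^{-1}d\z$. There is a real matrix $B_b$ such that $\norm{G(\omega)-G_\infty(\omega)}\to0$ as $\abs\omega\to\infty$, where
\[
 G_\infty(\omega)=\big(\diag(e^{-i\omega\tau_j})B_b\big)\oplus(-I_{X_c}).
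\]
\end{enumerate}
\end{lemma}
\textbf{Proof.}
The two components decouple. For the second one, $x_c=(\sqrt2v_c+f_c)/(1+i\omega)$ and
\[
 z_c=\frac{1-i\omega}{1+i\omega}\,v_c+\frac{\sqrt2}{1+i\omega}\,f_c ,
\]
so all claims are clear.

For the first component let $f=0$ at first. The solutions form a $d$-dimensional space on which $\abs{z_b}\le\abs{v_b}$. Hence $v_b$ parametrises them, and part 1 follows. With $\Theta(\z)=\int_0^\z\Lambda^{-1}$ they are given by $y=e^{i\omega\Theta}W_\omega y(0)$, where
\[
 W_\omega'=-e^{-i\omega\Theta}\Lambda^{-1}\Gamma e^{i\omega\Theta}W_\omega,\qquad W_\omega(0)=I .
\]
Thus $W_\omega$ and $W_\omega^{-1}$ are bounded uniformly in $\omega$, and $\norm x\lesssim\abs{v_b}$.

If $\lambda_j\not\equiv\lambda_k$, then $\Gamma_{jk}e^{i\omega(\Theta_{kk}-\Theta_{jj})}\to0$ weakly$^*$ as $\abs\omega\to\infty$. This is the Riemann--Lebesgue Lemma on compact subintervals of the open set $\{\lambda_j\ne\lambda_k\}$. Let $\Gamma^\flat$ be $\Gamma$ with these entries replaced by zero. By the Arzel\`a--Ascoli Theorem, $W_\omega$ converges uniformly to the solution of $W'=-\Lambda^{-1}\Gamma^\flat W$, $W(0)=I$. The matrix $W$ is block diagonal with respect to the groups of identical $\lambda_j$. Since $\abs{y(0)}\le2\abs{v_b}$, part 3 follows with $B_b=W(1)^{-1}$ on the blocks where $\lambda_j>0$ and $B_b=W(1)$ on the others.

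Finally let $A_0$ be the restriction of $\fA$ to $\{v_b=0\}$. Along its orbits $\int_0^\infty\abs{z_b}^2dt\le\norm{x(0)}^2$, so it is exponentially stable by \eqref{eq:obs}. For general $f$ we add $(i\omega-A_0)^{-1}f$ to the homogeneous solution. This term is bounded uniformly in $\omega$, and \eqref{eq:passive} gives $\abs{\Psi(\omega)f}^2\le2\norm f\norm{(i\omega-A_0)^{-1}f}$. For $f\in D(A_0)$ the function $\Psi(\cdot)f$ is the Fourier transform of the output of $e^{tA_0}f$, $t\ge0$. Plancherel's Theorem, density and Fatou's Lemma complete the proof of part 2.
\qed

The decoupling of different speeds at high frequencies is classical, see \cite{NRL}. We put
\[
 B=G_\infty(0),\qquad\cG=\overline{\{G(\omega):\omega\in\R\}} .
\]
By Dirichlet's approximation theorem there are $\omega_n\to\infty$ with $e^{i\omega_n\tau_j}\to1$ for all $j$. Then $G(\omega+\omega_n)\to G_\infty(\omega)$. Hence all values of $G_\infty$, including $B$, belong to $\cG$. If $P_0$ is skew-symmetric, then so is $\abs\Lambda^{-1}\Gamma$. If in addition no two of the $\lambda_j$ are identical, then $B_b=I$.

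\section{An Estimate for Nonexpansive Feedback Loops}\label{sec:loop}

The \emph{describing function} of $\psi$ is
\[
 \psi^\sharp(w)=\frac1\pi\int_0^{2\pi}e^{-i\theta}\psi\big(\Re(e^{i\theta}w)\big)\,d\theta,\qquad w\in U_\C .
\]

\begin{definition}
The \emph{harmonic}, \emph{equilibrium} and \emph{pulse conditions} require that, for some $c>0$,
\begin{align}
 \abs{w-\psi^\sharp(G(\omega)w)}&\ge c\abs w,&& w\in U_\C,\ \omega\in\R,\tag{H}\\
 \abs{w-\psi(G(0)w)}&\ge c\abs w,&& w\in U,\tag{E}\\
 \abs{w-\psi(Bw)}&\ge c\abs w,&& w\in U.\tag{P}
\end{align}
\end{definition}

For a contraction $K$ on $U_\C$ let
\[
 \Delta(K,w)=\rms{\Re(e^{i\theta}w)-\psi(\Re(e^{i\theta}Kw))},
\]
where the mean is taken over $\theta$. The function $\psi(\Re(e^{i\theta}Kw))$ has mean square at most $\abs w^2/2$, and its first harmonic is $\Re(e^{i\theta}w^\sharp)$ with $w^\sharp=\psi^\sharp(Kw)$. By Parseval's identity,
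\[
 \tfrac12|w-w^\sharp|^2\le\Delta(K,w)^2\le\tfrac12\big(|w-w^\sharp|^2+|w|^2-|w^\sharp|^2\big)\le|w|\,|w-w^\sharp| .
\]
So, up to the value of $c$, condition (H) is equivalent to
\begin{equation}\label{eq:Hprime}
 \Delta(K,w)\ge c\abs w,\qquad w\in U_\C,\ K\in\cG .
\end{equation}

Let $F$ be the Fourier multiplier with symbol $G$. It is a contraction on $L_2(\R;U)$ and on every space of periodic $L_2$-functions with values in $U$.

\begin{proposition}\label{prop:loop}
If (H), (E) and (P) hold, then
\[
 \norm v_{L_2}\lesssim\norm{v-\psi(Fv)}_{L_2},\qquad v\in L_2(\R;U).
\]
\end{proposition}

We need the following form of Zarantonello's inequality \cite{Zarantonello}.

\begin{lemma}\label{lem:average}
Let $\cN$ be a nonexpansive map on a Hilbert space and $\mu$ a probability measure. Let $(v_s)$ be a measurable family with $\norm{v_s}\le r$ and $\norm{v_s-\cN v_s}\le\delta$. Then $\bar v=\int v_s\,d\mu(s)$ satisfies
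\[
 \norm{\bar v-\cN\bar v}^2\le\delta^2+2\delta r .
\]
If $\cN0=0$, the same holds for every positive measure $\mu$ of mass at most one.
\end{lemma}
\textbf{Proof.}
Put $\sigma^2=\int\norm{v_s-\bar v}^2d\mu\le r^2$. Then
\[
 \sigma^2+\norm{\bar v-\cN\bar v}^2=\int\norm{v_s-\cN\bar v}^2d\mu\le\int(\delta+\norm{v_s-\bar v})^2d\mu\le\delta^2+2\delta r+\sigma^2 .
\]
For the last claim assign the missing mass to the vector $0$.
\qed

\textbf{Proof of Proposition \ref{prop:loop}.}
Let $c$ be a common constant for \eqref{eq:Hprime}, (E) and (P). Suppose that the estimate fails. Then there are $v_n\ne0$ with $\norm{v_n-\psi(Fv_n)}=o(\norm{v_n})$. We call a sequence in $L_2$ \emph{negligible} if its norm is $o(\norm{v_n})$, and we drop the index $n$. We will show that $v$ is negligible, which is a contradiction.

\emph{First step: one band.} Let $\tilde G$ be either $G$ or $G_\infty$, let $\tilde F$ be its multiplier, and put $\cN=\psi\circ\tilde F$. Assume that $v-\cN v$ is negligible. Let $\omega\in\R$, and let $\kappa$ be a probability measure on $\R$ such that
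\begin{equation}\label{eq:band}
 \Vert\tilde G(\xi)-\tilde G(0)\Vert\le\frac c2,\quad\Vert\tilde G(\omega+\xi)-\tilde G(\omega)\Vert\le\frac c2\qquad\text{whenever }\hat\kappa(\xi)\ne0 .
\end{equation}
We claim that $\hat\kappa(\cdot-\omega)\hat v$ is negligible. Put
\[
 V_0=\int v(\cdot-s)\,d\kappa(s),\qquad V=\frac12\int e^{i\omega s}v(\cdot-s)\,d\kappa(s),
\]
so that $\hat V=\frac12\hat\kappa(\cdot-\omega)\hat v$. The map $\cN$ is nonexpansive, fixes $0$ and commutes with translations. By Lemma \ref{lem:average}, $V_0-\cN V_0$ is negligible. Apply (E), or (P) if $\tilde G=G_\infty$, at each time. With \eqref{eq:band} this gives
\[
 c\norm{V_0}\le\Vert V_0-\psi(\tilde G(0)V_0)\Vert\le\norm{V_0-\cN V_0}+\tfrac c2\norm{V_0}.
\]
So $V_0$ is negligible.

Next we average the translates $v(\cdot-s)$ against $\frac12(1+\cos(\theta+\omega s))\,d\kappa(s)$. The result is $\frac12V_0+V^\theta$, where $V^\theta=\Re(e^{i\theta}V)$. By Lemma \ref{lem:average}, and since $V_0$ is negligible, $V^\theta-\cN V^\theta$ is negligible uniformly in $\theta$. Apply \eqref{eq:Hprime} with $K=\tilde G(\omega)$ and $w=V(t)$, and integrate its square over $t$. As $\tilde FV^\theta=\Re(e^{i\theta}\tilde FV)$, we obtain
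\[
 c\norm V\le\sup_\theta\Vert V^\theta-\cN V^\theta\Vert+\Vert\tilde FV-\tilde G(\omega)V\Vert .
\]
By \eqref{eq:band} the last term is at most $\frac c2\norm V$. This proves the claim.

\emph{Second step: bounded frequencies.} Take $\tilde G=G$ and the Fej\'er kernel, for which $\hat\kappa(\xi)=(1-\abs\xi/\delta)^+$. For each $\omega$, condition \eqref{eq:band} holds if $\delta$ is small. By compactness, the restriction of $\hat v$ to any bounded interval is negligible. Let $F_\infty$ be the multiplier with symbol $G_\infty$. Since $G-G_\infty$ vanishes at infinity, $(F-F_\infty)v$ is negligible. Hence so is $v-\psi(F_\infty v)$.

\emph{Third step: all frequencies.} We may now take $\tilde G=G_\infty$. For $0<\delta<\pi$ let $\chi$ be the $2\pi$-periodic function which equals $(1-\abs\theta/\delta)^+$ on $[-\pi,\pi]$. Its Fourier coefficients are nonnegative and sum to one. Thus $\prod_{j=1}^d\chi(\tau_j\xi)$ is the Fourier transform of a discrete probability measure $\kappa$. Where it does not vanish, $|e^{i\tau_j\xi}-1|\le\delta$ for all $j$. So if $\delta$ is small, \eqref{eq:band} holds for every $\omega$.

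The set $\{(e^{i\tau_j\omega})_j:\omega\in\R\}$ is totally bounded. Hence there are finitely many frequencies $\nu_1,\dots,\nu_m$ with $\max_l\hat\kappa(\xi-\nu_l)\ge2^{-d}$ for all $\xi\in\R$. By the first step, $v$ is negligible.
\qed

\section{Exponential Stability of First Order Systems}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $N=1$, and let the closed loop \eqref{eq:closed} satisfy Assumptions \ref{as:diag} and \ref{as:growth}.
\begin{enumerate}
\item The semigroup is exponentially stable if and only if (H), (E) and (P) hold.
\item One has $\sup M<\infty$ if and only if (H) and (E) hold.
\item If $\psi$ is odd, then exponential stability, $\sup M<\infty$ and (H) are equivalent.
\end{enumerate}
\end{theorem}

\begin{remark}
For linear $\psi$, condition (H) says that $I-\psi G(\omega)$ is uniformly bounded below. This is a criterion of the kind obtained in \cite{TW}. The proof that (H), (E) and (P) are sufficient does not use Assumption \ref{as:growth}.
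\end{remark}

\textbf{Proof of Theorem \ref{thm:main}.}
\emph{First step: (H), (E) and (P) imply exponential stability.} Let $u=(x,x_c)$ be an orbit with $u(0)\in D(A)$. Let $v$ and $z$ be its input and output, formed with $p=\dot x_c$. An index $T$ denotes multiplication by $1_{[0,T]}$. The Fourier transform of $u_T$ solves the equation of Lemma \ref{lem:transfer} with $f=u(0)-e^{-i\omega T}u(T)$. Hence $\norm{z_T-Fv_T}_{L_2}\le2\norm{u(0)}$. Since $v_T=\psi(z_T)$, Proposition \ref{prop:loop} gives $\norm{v_T}_{L_2}\lesssim\norm{u(0)}$. The same bound follows for $z_T$. By \eqref{eq:obs} and $\sqrt2x_c=v_c+z_c$,
\[
 T\norm{u(T)}^2\le\int_0^T\norm u^2dt\lesssim\norm{u(0)}^2 .
\]
The constant depends neither on $T$ nor on $u(0)$, so the semigroup is exponentially stable.

\emph{Second step: a comparison estimate.} Let $v$ be a $U$-valued trigonometric polynomial and $\delta=\rms{v-\psi(Fv)}$. By Lemma \ref{lem:transfer} there is a trigonometric polynomial $h=(h_b,h_c)$ with the same frequencies and with $\dot h_b=\fA h_b$, whose input and output, formed with $p=\dot h_c$, are $v$ and $z=Fv$. We claim that for $\eps\in(0,1]$
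\begin{equation}\label{eq:comparison}
 \rms{J_\eps h}\le\tfrac12\rms h\quad\Longrightarrow\quad\rms v\le C_\eps\rms{v-\psi(Fv)},
\end{equation}
where $C_\eps$ is independent of $v$ and of its period.

By \eqref{eq:trace} we have $\rms{v_b}+\rms{z_b}\lesssim\rms h$. Assumption \ref{as:growth}, applied to the pair $(z,\psi(z))$, then gives $\rms{\dot h_c}\lesssim\rms h+\delta$. Hence
\begin{equation}\label{eq:vh}
 \rms z\le\rms v\lesssim\rms h+\delta .
\end{equation}
Let $u=J_\eps h$. Let $\tilde z$ and $\tilde v=\psi(\tilde z)$ be the output and input which belong to $\dot u-g\in A(u)$. By \eqref{eq:trace}, Assumption \ref{as:growth} and Lemma \ref{lem:basic}, we have $\rms{\tilde z}\lesssim\rms u+\rms g\lesssim\rms h$. Apply \eqref{eq:passive} to the difference of the two solutions and take the mean. Since $\rms{\tilde v-v}\le\rms{\tilde z-z}+\delta$, this yields
\[
 2\eps\rms{u-h}^2\le\rms{\tilde v-v}^2-\rms{\tilde z-z}^2\le2\delta\rms{\tilde z-z}+\delta^2\lesssim\delta(\rms h+\delta).
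\]
If $\rms u\le\frac12\rms h$, the left-hand side is at least $\frac\eps2\rms h^2$. So $\rms h\lesssim\delta/\eps$, and \eqref{eq:comparison} follows from \eqref{eq:vh}.

\emph{Third step: necessity.} Let $\sup M<\infty$ and $\eps=1/(1+\sup M)$. Then \eqref{eq:comparison} applies to every sinusoid $v$. Constants give (E). Positive frequencies give \eqref{eq:Hprime} for $K=G(\omega)$ with $\omega>0$. Conjugation and continuity extend it to all $K\in\cG$.

Now let the semigroup be exponentially stable. By Lemma \ref{lem:basic}, $M$ is bounded, and \eqref{eq:comparison} applies with $\eps=\eps_0$ to all trigonometric polynomials. By density,
\begin{equation}\label{eq:periodic}
 \rms v\le C\rms{v-\psi(Fv)}\qquad\text{for all periodic }v\in L_{2,\mathrm{loc}}(\R;U).
\end{equation}
Let $\chi$ be the $2\pi$-periodic indicator function of an arc, with mean $\rho\in(0,1)$. Choose $\omega_n\to\infty$ with $e^{i\omega_n\tau_j}\to1$ for all $j$, and put $v_n=\chi(\omega_nt)w$ with $w\in U$. For each integer $k\ne0$ we have $G(k\omega_n)\to B$. By Parseval's identity and dominated convergence,
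\[
 \rms{Fv_n-\chi(\omega_nt)Bw-\rho(G(0)-B)w}\to0 .
\]
Since $\psi(\chi Bw)=\chi\psi(Bw)$, estimate \eqref{eq:periodic} gives
\[
 \sqrt\rho\abs w\le C\big(\sqrt\rho\abs{w-\psi(Bw)}+2\rho\abs w\big).
\]
Dividing by $\sqrt\rho$ and letting $\rho\to0$ proves (P).

\emph{Fourth step: (H) and (E) imply $\sup M<\infty$.} Let $u$ be a resonant solution at $\omega$ with $\eps\le1$. Let $z$ and $v=\psi(z)$ be its output and input. By Lemma \ref{lem:basic} we have $\rms g\le2\eps\rms u$, and as above $\rms v\le\rms z\lesssim\rms u$. Apply Lemma \ref{lem:transfer} to each Fourier coefficient of $u$. If the index $1$ marks the component of frequency $\omega$, we get
\[
 \rms{v-\psi(Fv)}\le\rms{z-Fv}\lesssim\eps\rms u,\qquad\tfrac12\rms u\le\rms{u_1}\lesssim\rms{v_1}+\eps\rms u .
\]
If $\omega=0$, then (E) gives $\rms{v_1}\lesssim\eps\rms u$. If $\omega>0$, we average the translates of $v$ over a period with the weights $1$ and $\frac12(1+\cos\omega s)$. The results are $\bar v=v_0:=\mean v$ and $\bar v=\frac12v_0+\frac14v_1$. By Lemma \ref{lem:average} both satisfy $\rms{\bar v-\psi(F\bar v)}\lesssim\sqrt\eps\rms u$. Thus (E) gives $\abs{v_0}\lesssim\sqrt\eps\rms u$, and then \eqref{eq:Hprime} gives $\rms{v_1}\lesssim\sqrt\eps\rms u$. In both cases $\eps$ is bounded below independently of $\omega$.

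\emph{Fifth step: odd feedback.} Assume (H), let $K$ be $G(0)$ or $B$, and let $w\in U$. Put $\delta=\abs{w-\psi(Kw)}$. As $\psi\circ K$ is odd, Lemma \ref{lem:average} applies to the convex combination $w\cos\theta$ of $w$ and $-w$. It gives $c^2\abs w^2\le\Delta(K,w)^2\le\delta^2+2\delta\abs w$. So (E) and (P) hold.
\qed

\medskip
If $\dim X_c<\infty$, the conditions reduce to equations. Call $\psi_*$ a \emph{tangent law} if it is a locally uniform limit of maps $\psi(r_n\,\cdot)/r_n$ with $r_n>0$.

\begin{lemma}\label{lem:tangent}
Let $\dim U<\infty$. Any one of \eqref{eq:Hprime}, (E) and (P) fails if and only if, for some tangent law $\psi_*$ in place of $\psi$, its left-hand side vanishes at some $w\ne0$. At every point $\eta$ at which $\psi_*$ is then evaluated, $\abs{\psi_*(\eta)}=\abs\eta$ and $\psi_*(s\eta)=s\psi_*(\eta)$ for $0\le s\le1$.
\end{lemma}
\textbf{Proof.}
If a condition fails along a sequence $w_n$, take $r_n=\abs{w_n}$ and use the Arzel\`a--Ascoli Theorem and the compactness of $\cG$. Conversely, test the condition with $r_nw$.

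Suppose that $\Re(e^{i\theta}w)=\psi_*(\eta(\theta))$ with $\eta(\theta)=\Re(e^{i\theta}Kw)$. Then $\rms\eta\le\rms{\psi_*(\eta)}$, while $\abs{\psi_*(\eta)}\le\abs\eta$ pointwise. So equality holds for all $\theta$. The other two conditions are treated in the same way. Finally, $s\psi_*(\eta)$ is the only point within distance $s\abs\eta$ of $0$ and within distance $(1-s)\abs\eta$ of $\psi_*(\eta)$.
\qed

\begin{corollary}\label{cor:linearisation}
In the situation of Theorem \ref{thm:main} let $\dim X_c<\infty$. Suppose that there are matrices $K_0$ and $K_\infty$ with $\psi(z)=K_0z+o(\abs z)$ as $z\to0$ and $\psi(z)=K_\infty z+o(\abs z)$ as $\abs z\to\infty$. Then the closed loop is exponentially stable if and only if both linear closed loops $v=K_0z$ and $v=K_\infty z$ are.
\end{corollary}
\textbf{Proof.}
Assumption \ref{as:growth} and (H) pass from $\psi$ to its tangent laws $K_0$ and $K_\infty$. By Theorem \ref{thm:main} this proves necessity. Conversely, suppose that one of the three conditions fails for $\psi$. Every tangent law is $K_0$, $K_\infty$ or a rescaling of $\psi$. A rescaling agrees with $K_0$ at the points $\eta$ of Lemma \ref{lem:tangent}. Hence $w=K_0Kw$ or $w=K_\infty Kw$ for some $w\ne0$ and $K\in\cG$. So one of the linear loops violates \eqref{eq:Hprime}.
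\qed

\begin{example}[Wave Equation]
Consider $\rho\,w_{tt}=(Tw_\z)_\z$ with positive Lipschitz coefficients and an arbitrary m-monotone damper through the origin at each end. Sufficient conditions for this system are given in \cite{Augner}. With $Z=\sqrt{\rho T}$, the waves are
\[
 y_\pm=(Z^{1/2}w_t\pm Z^{-1/2}Tw_\z)/\sqrt2 .
\]
The dampers read $y_-(0)=\psi_0(y_+(0))$ and $y_+(1)=\psi_1(y_-(1))$ with nonexpansive $\psi_j:\R\to\R$. Let $R=\psi_1\circ\psi_0$. We claim that \emph{the string is exponentially stable if and only if}
\begin{equation}\label{eq:string}
 \sup_{s\ne0}\ \abs{R(R(s))}/\abs s<1 .
\end{equation}

Here $G_\infty(\omega)=e^{-i\omega\tau}I$ and $B=I$. Condition \eqref{eq:string} fails exactly if $\abs{R_*(R_*(s))}=\abs s$ for some tangent law and some $s\ne0$. In that case there are two possibilities. If $R_*$ has a nonzero fixed point, then (P) fails. Otherwise $R_*(\pm s)=\mp s$. Then $\psi_{0*}=-\psi_{1*}=\pm\mathrm{id}$ on $[-\abs s,\abs s]$, and \eqref{eq:Hprime} fails for $K=iI\in\cG$.

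Conversely, take a solution as in Lemma \ref{lem:tangent}. For (P) it is a nonzero fixed point of $R_*$. For (E) it is a state of constant velocity and stress with $\abs{y_+}=\abs{y_-}$, so one of these two constants vanishes. Then $R_*$ fixes all small $s$ having the sign of $y_+$. For \eqref{eq:Hprime} the amplitudes at the two ends are comparable, because $W_\omega^{\pm1}$ is uniformly bounded. So both are nonzero, and both $\psi_{j*}$ preserve the modulus near $0$. In each case \eqref{eq:string} fails.

For instance, a clamped string is exponentially stabilised by a viscous damper which resists motion in one direction only.
\end{example}

\section{A Decay Theorem for m-Dissipative Operators}\label{sec:rate}

We return to the general setting of Section \ref{sec:background}.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ with the following property. Let $A$ be m-dissipative on a Hilbert space with $0\in A(0)$, and put $M_*(\Omega)=1+\sup_{[0,\Omega]}M$. Then for $x\in D(A)$ and $\Omega>0$
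\[
 \norm{S(t)x}\le\frac4\Omega\norm x_A\qquad\text{whenever }t\ge C\,\Omega\,M_*(\Omega)^2 .
\]
In particular, if $M(\omega)\lesssim(1+\omega)^a$ on $[0,\infty)$ for some $a\ge0$, then
\[
 \norm{S(t)x}\lesssim(1+t)^{-1/(2a+1)}\norm x_A,\qquad x\in D(A),\ t\ge0 .
\]
\end{theorem}

In the situation of Theorem \ref{thm:main}, conditions (H) and (E) alone therefore give the rate $1/t$. The main point of the proof is that every orbit is square integrable in each narrow frequency band.

\begin{lemma}\label{lem:bandestimate}
Let $\omega\ge0$ and $1/\eps>\max\{M(0),M(\omega)\}$. Let $x=S(\cdot)x_0$ with $x_0\in D(A)$, and $x_T=1_{[0,T]}x$. Then, with an absolute constant,
\[
 \int_{\abs{\xi-\omega}\le\eps/8}\norm{\widehat{x_T}(\xi)}^2d\xi\lesssim\frac{\norm{x_0}^2}\eps,\qquad T>0 .
\]
\end{lemma}
\textbf{Proof.}
Put $D=-1_{[0,T]}\sp{\dot x}{x}\ge0$, so that $\int D\le\frac12\norm{x_0}^2$. Let $u=J_\eps h$ and $g=\eps(h-u)$. Dissipativity gives $\sp{\dot x-\dot u+g}{x-u}\le0$. On $[0,T]$ this reads
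\begin{equation}\label{eq:cross}
 \sp gx-\frac d{dt}\sp ux\le D+\sp{g-\dot u}{u}.
\end{equation}
The last term is nonnegative, and its mean is $\eps\mean\sp{h-u}{u}\le\frac\eps4\rms h^2$.

Let $\kappa\ge0$ be the Fej\'er kernel with $\hat\kappa(\xi)=(1-4\abs\xi/\eps)^+$, and put
\[
 Z_0=\kappa*x_T,\qquad Z=\kappa*(e^{-i\omega t}x_T),\qquad\beta(s)=(\kappa(s)+\kappa(s-T))\norm{x_0}.
\]
By Plancherel's Theorem, $\norm{Z'}_{L_2}\le\frac\eps4\norm Z_{L_2}$, the same holds for $Z_0$, and $\norm\beta_{L_2}^2\lesssim\eps\norm{x_0}^2$.

\emph{First step: frequency zero.} Fix $s\in\R$ and take the constant $h=Z_0(s)$. Then $u$ is constant and $\norm u\le\frac12\norm h$. Multiply \eqref{eq:cross} by $\kappa(s-t)$ and integrate by parts over $[0,T]$. Since $\sp g{Z_0(s)}\ge\frac\eps2\norm{Z_0(s)}^2$, we obtain at the point $s$
\[
 \tfrac\eps4\norm{Z_0}^2\le\kappa*D+\tfrac12\norm{Z_0}\big(\norm{Z_0'}+\beta\big).
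\]
Integrate over $s$ and absorb the term containing $Z_0'$. This gives $\norm{Z_0}_{L_2}^2\lesssim\norm{x_0}^2/\eps$.

\emph{Second step: $\omega>0$.} Fix $s$ and take $h(t)=\frac12\Re(e^{i\omega t}Z(s))$. Then $\rms h^2=\frac18\norm{Z(s)}^2$. Let $u_0$ be the mean of $u$ and $u_1=\Re(e^{i\omega t}b)$ its first harmonic. As $\rms u\le\frac12\rms h$, both $\norm{u_0}$ and $\norm b$ are at most $\frac14\norm{Z(s)}$.

Inequality \eqref{eq:cross} remains true if $u$ and $g$ are translated by $\theta/\omega$. We integrate these inequalities against $(1+\cos\theta)\,d\theta/2\pi$ over $[0,2\pi]$. Because $0\le1+\cos\theta\le2$, the result is
\[
 \eps\sp{\tfrac12(h-u_1)-u_0}{x}-\frac d{dt}\sp{u_0+\tfrac12u_1}{x}\le D+\frac\eps{16}\norm{Z(s)}^2 .
\]
Again multiply by $\kappa(s-t)$ and integrate by parts over $[0,T]$. The term containing $h-u_1$ contributes $\frac\eps2\Re\sp{\frac12Z(s)-b}{Z(s)}\ge\frac\eps8\norm{Z(s)}^2$. Therefore, at the point $s$,
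\[
 \tfrac\eps{16}\norm Z^2\le\kappa*D+\norm Z\Big(\tfrac18\norm{Z'}+\tfrac\eps4\norm{Z_0}+\tfrac14\norm{Z_0'}+\tfrac12\beta\Big).
\]
After integration over $s$, the term containing $Z'$ is at most half of the left-hand side. Together with the first step this gives $\norm Z_{L_2}^2\lesssim\norm{x_0}^2/\eps$.

Finally $\hat Z(\xi)=\hat\kappa(\xi)\widehat{x_T}(\omega+\xi)$, and $\hat\kappa\ge\frac12$ on $[-\eps/8,\eps/8]$.
\qed

\textbf{Proof of Theorem \ref{thm:rate}.}
We may assume that $\Omega\ge4$ and $M_*(\Omega)<\infty$. Put $\eps=1/M_*(\Omega)$. The interval $[0,\Omega]$ is covered by at most $6\Omega/\eps$ bands as in Lemma \ref{lem:bandestimate}, and $\norm{\widehat{x_T}}$ is an even function. For $\abs\xi>\Omega$ we use
\[
 \abs\xi\norm{\widehat{x_T}(\xi)}\le2\norm{x_0}+\Vert(1_{[0,T]}\dot x)^\wedge(\xi)\Vert .
\]
Since $\norm x$ is non-increasing, Plancherel's Theorem gives
\begin{equation}\label{eq:onestep}
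 \norm{S(T)x_0}^2\le\frac{C_1\Omega M_*(\Omega)^2}{T}\norm{x_0}^2+\frac2{\Omega^2}\norm{A^0x_0}^2
\end{equation}
with an absolute constant $C_1$.

Now let $x\in D(A)$ and choose $k\ge0$ with $2^{k+2}\le\Omega<2^{k+3}$. Put $t_0=0$ and $t_{j+1}=t_j+8C_12^{j+2}M_*(\Omega)^2$. For $j=0,\dots,k$ apply \eqref{eq:onestep} to $x_0=S(t_j)x$, with $2^{j+2}$ in place of $\Omega$. By induction, $\norm{S(t_{j+1})x}\le2^{-j-1}\norm x_A$. The claim follows because $t_{k+1}\le16C_1\Omega M_*(\Omega)^2$ and $2^{-k-1}<4/\Omega$.
\qed

\section{Optimality of the Results}\label{sec:optimal}

Let $r(t)=\sup\{\norm{S(t)x}/\norm x_A:0\ne x\in D(A)\}$. The first example shows that (P) cannot be omitted. So a bounded frequency response does not imply exponential stability, even for static feedback and constant coefficients.

\begin{example}[A diode]
Consider
\[
 \dot x_1=x_1'+x_2,\quad\dot x_2=-x_2'-x_1,\qquad x_1(t,1)=x_1(t,0)^+,\quad x_2(t,0)=0 .
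\]
We claim that \emph{$\sup M<\infty$ and that $r(t)$ is of exact order $1/t$}. Here $v=(x_1(1),x_2(0))$, $z=(x_1(0),x_2(1))$, $\psi(z)=(z_1^+,0)$ and $B=I$. Solving the ordinary differential equation gives
\[
 G_{11}(\omega)=\Big(\cos k+i\omega\frac{\sin k}k\Big)^{-1},\qquad k^2=\omega^2-1 .
\]
The mean of $(\Re(e^{i\theta}z_1))^+$ is $\abs{z_1}/\pi$. Hence $\abs{(Kw)_1}\le\pi\Delta(K,w)$, and then $\abs w\lesssim\Delta(K,w)$. So (H) holds. Condition (E) holds because $G_{11}(0)=1/\cosh1<1$. Condition (P) fails for $w=(1,0)$. By Theorems \ref{thm:main} and \ref{thm:rate}, $M$ is bounded and $r(t)\lesssim1/t$.

For the lower bound let $f\ge0$ be a smooth $1$-periodic pulse of width $\rho<1$ with $\rms f=1$, $\mean f\lesssim\sqrt\rho$ and $\rms{\dot f}\lesssim1/\rho$. We have $G_{11}(2\pi n)-1=\frac i{4\pi n}+O(n^{-2})$ as $\abs n\to\infty$. So the numbers $G_{11}(2\pi n)-1$ are the Fourier coefficients of a bounded function. Let $h$ be the periodic solution of $\dot h=\fA h$ with input $v=(f+\alpha\sqrt\rho,0)$. Its output satisfies
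\[
 z_1=f+G_{11}(0)\alpha\sqrt\rho+O(\sqrt\rho)
\]
uniformly in $t$ and $\alpha$. Fix $\alpha$ so large that $z_1\le v_1$. Then $e=v_1-z_1^+$ satisfies $0\le e\lesssim\sqrt\rho$.

By \eqref{eq:trace} and Lemma \ref{lem:transfer} we have $\rms h^2\gtrsim1+\rho^2\rms{\dot h}^2$. After a time shift we may therefore assume that $\norm{h(0)}\gtrsim1+\rho\Vert\dot h(0)\Vert$. The function $x_0=h(0)-e(0)(\z,0)$ lies in $D(A)$, and $\norm{x_0}_A\lesssim\norm{h(0)}/\rho$. Let $\tilde z$ be the output of $x=S(\cdot)x_0$. Since $e\,\tilde z_1^+\ge0$, inequality \eqref{eq:passive} gives
\[
 \frac d{dt}\norm{x-h}^2\le\abs{\tilde z_1^+-z_1^+-e}^2-\abs{\tilde z_1-z_1}^2\le e^2+2ez_1^+\le2ev_1 .
\]
The mean of the right-hand side is $O(\rho)$. Hence $\norm{S(n)x_0-h(0)}^2\lesssim n\rho$ for integers $n\ge1$. If $\rho$ is a small multiple of $1/n$, then $\norm{S(n)x_0}\ge\frac12\norm{h(0)}\gtrsim\norm{x_0}_A/n$.
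\end{example}

The second example shows that Assumption \ref{as:diag} cannot be replaced by smoothness of $\H$. It uses the recursion behind the Rudin--Shapiro polynomials \cite{Rudin}.

\begin{example}[Splitting and recombining a pulse]
Let $\varphi\in C_c^\infty(1,2)$ be nonnegative with integral one, and let $t_k=\gamma2^{-k^2}$ with $\gamma>0$ small. Let $\Pi_k$ be the orthogonal projection of $\R^2$ onto the span of $(1,0)$ for odd $k$, and onto the span of $(1,1)$ for even $k$. We take $d=4$, $P_1=I$, $P_0=0$ and
\[
 \H(\z)^{-1}=(I+L(\z))\oplus(I-L(1-\z)),\qquad L(\z)=\sum_{k\ge1}t_k2^k\varphi(2^k\z)\Pi_k .
\]
Then $\H$ is coercive and belongs to $C^\infty[0,1]$. Put $v=(\H x)(1)$ and $z=(\H x)(0)$, both in $\R^2\times\R^2$. Let $\sat$ be the metric projection onto the unit disc, and let
\[
 \psi(z_1,z_2)=(z_2-\sat z_2,\ \sat z_1).
\]
The transfer function is $G=e^{-i\omega}(Y\oplus Y^{-1})$, where $Y(\omega)=\cdots e^{-i\omega t_2\Pi_2}e^{-i\omega t_1\Pi_1}$ is unitary.

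The law $\psi$ is odd and nonexpansive. Its linearisations are $K_0z=(0,z_1)$ and $K_\infty z=(z_2,0)$. Each of them cuts the loop, so both linear systems are exponentially stable by \eqref{eq:obs}. Moreover $K_0K$ and $K_\infty K$ are nilpotent for $K\in\cG$. Hence (H) holds, by the argument in the proof of Corollary \ref{cor:linearisation}. \emph{Nevertheless the closed loop is not exponentially stable.}

The proof that exponential stability implies \eqref{eq:periodic} uses only \eqref{eq:passive}, \eqref{eq:trace} and the existence of $G$, so it applies here. Let $v_1$ be the $2$-periodic rectangular pulse of width $t_n$ and height $2^{n/2}$ in the direction $(1,1)$. Let $v_2$ be its image under the multiplier $e^{-i\omega}Y$. Then $Fv=(v_2,v_1)$, so that
\[
 v-\psi(Fv)=(\sat v_1,\ v_2-\sat v_2).
\]
Clearly $\rms{\sat v_1}=2^{-n/2}\rms{v_1}$. The $k$-th factor of $Y$ delays the $\Pi_k$-component by $t_k$. It thus splits every pulse into two, whose heights are smaller by the factor $\sqrt2$. The first $n$ factors produce $2^n$ disjoint pulses of height one.

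The product of the remaining factors differs from $I$ by at most $2\min\{1,\abs\omega t_{n+1}\}$. The $j$-th Fourier coefficient of $v_1$ is $O(\rms{v_1}t_n^{-1/2}\abs j^{-1})$. Therefore
\[
 \frac{\rms{v_2-\sat v_2}^2}{\rms{v_1}^2}\lesssim\sum_{j\ge1}\frac{\min\{1,j^2t_{n+1}^2\}}{t_nj^2}\lesssim\frac{t_{n+1}}{t_n}\longrightarrow0 .
\]
So \eqref{eq:periodic} fails.
\end{example}

Finally, the exponent in Theorem \ref{thm:rate} cannot be improved for any $a$.

\begin{proposition}
For every $a\ge0$ there is an odd, homogeneous, m-dissipative operator on a Hilbert space with $M(\omega)\lesssim(1+\omega)^a$ and $r(t)\gtrsim t^{-1/(2a+1)}$ for $t\ge1$.
\end{proposition}
\textbf{Proof.}
Let $X=\ell_2(\N;\C)$, $\nu_n=n^{1/(a+1)}$ and $m_n=\nu_n^{-a}$ for $n\ge1$. Put
\[
 \Phi(x)=\tfrac12\sup_nm_n\abs{x_n}^2,\qquad A=i\diag(\nu_n)-\partial\Phi .
\]
Since $\Phi$ is convex and continuous, $A$ is m-dissipative. As $2\Phi$ is the square of a norm, every $q\in\partial\Phi(x)$ satisfies $\sp qx=2\Phi(x)$ and $\sp qy^2\le2\Phi(x)\sum m_n\abs{y_n}^2$ for all $y$. Hence $\sum\abs{q_n}^2/m_n\le2\Phi(x)$.

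The unitary group generated by $i\diag(\nu_n)$ preserves $\Phi$. So an orbit is a rotated orbit of the gradient flow of $\Phi$, and $\Phi$ does not increase along it. Thus $\norm{S(t)x}^2\ge\norm x^2-4t\Phi(x)$. For $x=n^{-1/2}1_{(n,2n]}$ we have $2\Phi(x)\le\nu_n^{-(2a+1)}$ and $\norm x_A\le4\nu_n$. Hence $\norm{S(t)x}^2\ge\frac12$ for $t\le\frac14\nu_n^{2a+1}$, which proves the lower bound for $r$.

Now let $u$ be a resonant solution at $\omega$, normalised by $\rms u=1$. Write $\dot u=i\diag(\nu_n)u-q+g$ with $q\in\partial\Phi(u)$. Then $2\mean\Phi(u)=\mean\sp gu\le2\eps$. We expand in Fourier series using the complex structure of $\ell_2$. By Lemma \ref{lem:basic} there is $\nu\in\{\omega,-\omega\}$ at which the coefficient $b$ of $u$ has $\norm b^2\ge\frac18$. Let $\hat g$ and $\hat q$ be the coefficients of $g$ and $q$ at $\nu$. Then
\[
 i(\nu-\nu_n)b_n=\hat g_n-\hat q_n,\qquad\norm{\hat g}\le2\eps,\qquad\sum_n\frac{\abs{\hat q_n}^2}{m_n}\le2\eps,\qquad m_n\abs{b_n}^2\le2\eps .
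\]
Let $\nu_k$ be closest to $\nu$, so that $\nu_k\le1+\omega$. Since $\nu_{n+1}-\nu_n\gtrsim m_n$, we have for $n\ne k$
\[
 \abs{\nu-\nu_n}\ge\tfrac12\abs{\nu_n-\nu_k}\gtrsim\max\{m_n,m_k\}.
\]
Summation gives $\frac18\le\norm b^2\lesssim\eps/m_k+\eps^2/m_k^2$. Hence $1/\eps\lesssim1/m_k\le(1+\omega)^a$.
\qed

\section{One-Way Damping of Higher Order Systems}\label{sec:beam}

For systems of any order, $M$ can be bounded by means of the linear frequency domain estimates of \cite{AJ}. The dissipation only has to control the positive parts of the boundary values.

\begin{proposition}\label{prop:oneway}
Let $A$ be a closed loop of order $N\ge1$ with static feedback. Let $R:D(\fA)\to\R^m$ be a linear function of the boundary values. Suppose that
\begin{enumerate}
\item $\norm x\lesssim\norm{(i\omega-\fA)x}+\abs{Rx}$ for $\omega\in\R$ and $x\in D(\fA)_\C$,
\item $\abs{(Rx)^+}^2\lesssim-\sp{Ax}x$ for $x\in D(A)$, with componentwise positive parts,
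\item $\norm x\lesssim\norm{Ax}$ for $x\in D(A)$.
\end{enumerate}
Then $\norm{S(t)x}\lesssim(1+t)^{-1}\norm x_A$ for $x\in D(A)$.
\end{proposition}
\textbf{Proof.}
By Theorem \ref{thm:rate} it suffices to bound $M$. Let $u$ be a resonant solution at $\omega$ with $\eps\le1$. If $\omega=0$, the third condition gives $\eps\gtrsim1$. So let $\omega>0$, and put $u_0=\mean u$ and $\xi=(I-A)^{-1}u_0$. Taking the mean of $\sp{\dot u-g-A\xi}{u-\xi}\le0$ gives
\[
 \norm{A\xi}^2\le\mean\sp g{u-\xi}\le4\eps\rms u^2 .
\]
Since $u_0=\xi-A\xi$, the third condition yields $\norm{u_0}\lesssim\sqrt\eps\rms u$. As $\fA u_0=-\mean g$, also $\abs{Ru_0}\lesssim\sqrt\eps\rms u$. The second condition gives $\rms{(Ru)^+}^2\lesssim\mean\sp gu\lesssim\eps\rms u^2$. From $\abs s=2s^+-s$ we conclude that $\mean\abs{Ru}\lesssim\sqrt\eps\rms u$. Now apply the first condition to the first Fourier coefficient of $u$. It gives $\frac12\rms u\le\rms{u_1}\lesssim\sqrt\eps\rms u$, so $\eps\gtrsim1$.
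\qed

\begin{example}[Euler--Bernoulli Beam]
Consider $\rho\,w_{tt}+(EIw_{\z\z})_{\z\z}=0$ with positive Lipschitz coefficients, so that $\H x=(w_t,EIw_{\z\z})$. No smallness of $\rho'$ or $EI'$ is assumed. Let the beam be hinged at $\z=1$, that is $(\H x)(1)=0$. At $\z=0$ we attach two one-way dampers,
\[
 EIw_{\z\z}=(w_{t\z})^+,\qquad(EIw_{\z\z})_\z=-(w_t)^+ .
\]
Take $Rx=((\H x)(0),(\H x)'(0),(\H x)(1))$. For $N=2$ and Lipschitz $\H$, the proof of Proposition 2.14 in \cite{AJ} shows the following: if $x_n$ is bounded, $\abs{\omega_n}\to\infty$, $(i\omega_n-\fA)x_n\to0$ and $Rx_n\to0$, then $x_n\to0$. For bounded $\omega_n$ the same follows from compactness and uniqueness for the initial value problem at $\z=0$. This is the first condition of Proposition \ref{prop:oneway}.

The second condition follows from $\sp{Ax}x=-(w_t(0)^+)^2-(w_{t\z}(0)^+)^2$. If $Ax=0$, then the moment vanishes identically and $w_t=\alpha(1-\z)$ with $\alpha\le0$ and $-\alpha\le0$. Thus $x=0$. Positive homogeneity and compactness now give the third condition. Hence the energy of every solution with initial state in $D(A)$ is $O(t^{-2})$.
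\end{example}

\end{document}
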